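# Decoupled Hybrid Observers for Bias-Free Inertial Navigation with Changing Landmarks: Global Stability Through Inexact Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset-based observers on $SE_2(3)$ are globally exponentially stable when the same three non-collinear landmarks stay in view. We ask whether resets can achieve this when the view changes and only two landmarks are visible at a time. The observers considered have no auxiliary state, and they correct the attitude using only differences of landmark measurements. We first prove an obstruction that applies even to discontinuous and time-varying corrections. If every visible pair is fitted to within an angle $\varepsilon$, then a gyro error arbitrarily close to $\varepsilon$ per frame can hold the attitude error at $180^\circ$ forever, on a well-excited sequence of views. We then construct resets that deliberately leave a small, quantized residual. For an unbiased IMU and a known level of persistent excitation, they give uniform global exponential stability of attitude, position and velocity. This holds with sampled measurements and, for a small attitude gain, in continuous time. In the sampled case, for small $\varepsilon$, the largest tolerable gyro error per frame is of exact order $\varepsilon$.

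## I. Introduction

Continuous attitude observers on $SO(3)$ cannot be globally asymptotically stable, for topological reasons [2]. Hybrid observers avoid this limitation by switching among innovation terms [3], [4] or by resetting the estimate [5]–[7]. Wang and Tayebi [1] brought resets to inertial navigation. Their bias-free fixed-gain observer has no state other than the estimate in $SE_2(3)$, and its attitude error is decoupled from the translational errors. It selects resets from a finite set by minimizing the landmark cost, and it is uniformly globally exponentially stable.

The analysis in [1] concerns a fixed landmark set with three non-collinear members. In the experiments of that paper, however, features are lost and replaced during the flight. It is therefore natural to ask whether non-collinearity can be spread over time. In the extreme case two landmarks are visible, and they provide a single direction, which changes with the pair.

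For continuous observers the answer is known. Persistent excitation of a single direction gives almost global convergence on $SO(3)$ [8], and weaker excitation suffices for the designs of [9]. Global results have been obtained with larger state spaces. The observer of [10] evolves in $\mathbb R^9$, and the hybrid observer of [11] handles asynchronous vector measurements through auxiliary vector estimates and a switching variable. The estimator of [12] projects the propagated attitude onto the attitudes that agree exactly with the current direction. We know of no earlier design that converges globally from one direction at a time while storing only the estimate on the group, and of no earlier obstruction for discontinuous designs of this kind.

Our contributions are the following.

1) Every decoupled observer without auxiliary states that fits each pair to within $\varepsilon$ has a gyro disturbance margin of at most $\varepsilon$ per frame. If it fits exactly, it is not uniformly globally convergent, even without disturbances (Theorem 1).

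2) For a known excitation level and an unbiased IMU, we construct a sampled observer of this type that is uniformly globally exponentially stable (Theorem 2). For small $\varepsilon$, its margin matches the upper bound up to a factor that depends only on the excitation (Corollary 1).

3) In continuous time, we keep the flow of [1], with a small attitude gain, and keep the reset set finite. A different reset set and selection rule then extend [1, Theorem 1] to changing, persistently exciting landmarks (Theorem 3).

Section II gives preliminaries and Section III the obstruction. Sections IV and V treat sampled and continuous measurements. The longer proofs are in the Appendix.

## II. Preliminary Material

### A. Notations

The angle between $x,y\in\mathbb S^2$ is $\angle(x,y)$. The rotation by $\phi$ about $u\in\mathbb S^2$ is $\mathcal R_a(\phi,u)$, and $H(u):=\mathcal R_a(\pi,u)=2uu^\top-I_3$ is called a *half-turn*. The rotation angle $\vartheta(E,F)\in[0,\pi]$ of $E^\top F$ is a bi-invariant distance on $SO(3)$. It satisfies $\vartheta(H(u),H(u'))\le2\angle(u,u')$.

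If $E$ has unit quaternion $\pm(q_0,q)$, we write
$$|E|_I:=\|q\|,\qquad c(E):=|q_0|=\sqrt{1-|E|_I^2}.$$
Thus $c=1$ at the identity and $c=0$ exactly at the half-turns. The quaternions of $E$ and $F$ can be chosen within Euclidean distance $\vartheta(E,F)/2$. Hence $c$, $|\cdot|_I$ and $\|q\times d\|$, for $d\in\mathbb S^2$, are $\frac12$-Lipschitz with respect to $\vartheta$. Hybrid solutions are understood as in [13].

### B. Kinematics and Measurements

The vehicle and the landmark measurements obey
$$\dot R=R\omega^\times,\quad \dot p=v,\quad \dot v=\mathsf g+Ra,\quad y_i=R^\top(p_i-p), \tag{1}$$
with continuous $\omega$ and $a$. The landmarks $p_i$ are known, distinct, and contained in a fixed bounded set. Each *view* is a finite non-empty set of landmarks. Let $p_c$ and $y_c$ be the means of $p_i$ and $y_i$ over the current view. Following [1], define
$$\tilde R=R\hat R^\top,\quad \tilde p=p-\tilde R\hat p,\quad \tilde v=v-\tilde R\hat v,\quad \Delta_p=p_c-\hat p-\hat Ry_c .$$
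Then $\tilde R\Delta_p=\tilde p-(I_3-\tilde R)p_c=:\tilde p_e$.

An observer is *uniformly globally exponentially stable* (UGES) if $|\tilde R|_I+\|\tilde p\|+\|\tilde v\|$ is at most $Ce^{-\lambda_0t}$ times its initial value. The constants $C,\lambda_0>0$ must not depend on the initial condition, the motion or the admissible sequence of views.

Each visible pair gives a *baseline* $d$ and a measured direction $e$:
$$d=\frac{p_i-p_j}{\|p_i-p_j\|},\qquad e=\frac{\hat R(y_i-y_j)}{\|p_i-p_j\|}=\tilde R^\top d .$$
We call $\angle(d,e)=:2\rho$ the *residual*, and set $S:=\sin\rho$. The *bisector* is $u:=(d+e)/\|d+e\|$. If $e=-d$, we take for $u$ a fixed unit vector orthogonal to $d$. In both cases $\angle(u,d)=\rho$ and $e=H(u)d$.

### C. Errors Compatible with a Baseline

**Lemma 1.** *The rotations $E$ with $E^\top d=e$ are $E=\mathcal R_a(2\eta,d)H(u)$, with $|\eta|\le\pi/2$. For every real $\eta$, this rotation has quaternion*
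$$q_0=-\sin\eta\cos\rho,\qquad q=\cos\eta\;u+\sin\eta\;d\times u, \tag{2}$$
*and*
$$\|q\times d\|=S,\qquad \|q\times u\|=S|\sin\eta|,\qquad q^\top(e\times d)=2q_0S^2. \tag{3}$$

*Proof.* One has $E^\top d=e$ if and only if $EH(u)$ fixes $d$. Formula (2) is the quaternion product $(\cos\eta,\sin\eta\,d)(0,u)$. The identities (3) follow from (2), $\|d\times u\|=S$ and $e\times d=2\cos\rho\;u\times d$. ∎

Every measurement is therefore compatible with a half-turn error, namely $H(u)$. If $e=-d$, all compatible errors are half-turns about axes orthogonal to $d$.

## III. Decoupled Observers and Undesired Trajectories

### A. Frames and Decoupled Rules

As in the implementation in [1, Algorithm 1], the observer integrates the IMU between camera frames. Frames arrive at $t_k=k\tau$, and
$$\dot{\hat R}=\hat R(\omega+w)^\times\ \text{ between frames},\qquad \hat R^+=Q_k^\top\hat R\ \text{ at }t_k .$$
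Here $w$ is a gyro disturbance, and its *level* is $\nu:=\sup_k\int_{t_k}^{t_{k+1}}\|w\|\,dt$. Let $E_k$ and $E_k^+$ be the values of $\tilde R$ before and after frame $k$. Since $\dot{\tilde R}=-\tilde R(\hat Rw)^\times$,
$$E_k^+=E_kQ_k,\qquad \vartheta(E_k^+,E_{k+1})\le\nu . \tag{4}$$

**Definition 1.** A *decoupled rule* is any map that gives $Q_k\in SO(3)$ as a function of $k$, $\hat R$, the current view and the current differences $y_i-y_j$. No regularity is required, and the rule may be tailored to the landmark map. Its *misfit* is the supremum of the remaining residual $\angle(d,Q_k^\top e)$ over all possible frames with exactly two landmarks.

The attitude corrections of the bias-free observers in [1] use only these data. The following condition replaces three simultaneously visible non-collinear landmarks, which give the case $N=1$.

**Assumption 1.** There are an integer $N\ge1$ and $\alpha\in(0,1]$ such that, for every $k$ and every $x\in\mathbb S^2$, some baseline $d$ in frames $k,\dots,k+N-1$ satisfies $\|x\times d\|\ge\alpha$.

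### B. An Obstruction That Applies to Resets

**Theorem 1.** *Let $0<r\le\pi/6$, and let $\mathbb D\subset\mathbb S^2$ be a finite set such that every unit vector is within angle $r$ of $\mathbb D$. Place landmarks at the origin and at the points of $\mathbb D$. For every decoupled rule with misfit at most $\varepsilon$, there exist*

- *a motion and an initial estimate,*
- *a sequence of two-landmark views satisfying Assumption 1 with $(N,\alpha)=(2,\frac12)$, and*
- *a disturbance of level $\nu\le\varepsilon+2r$,*

*such that $E_k$ and $E_k^+$ are half-turns for all $k\ge0$.*

*With $\mathbb D=\mathbb S^2$ and $r=0$, the same holds over any prescribed finite number of frames, with consecutive baselines orthogonal.*

*Proof.* See Appendix A.

For $\varepsilon=0$, the last statement involves no disturbance. Hence no exactly fitting rule, such as a projection onto the measurement, converges globally and uniformly over these views. Adding rotations about the visible baseline does not change this.

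**Remark 1.** The proof uses the misfit only at $e=-d$, so it also applies to the law of [1] run on pairs. Suppose that the vehicle is at rest while a pair is viewed for a time $T$, and regard the total correction as one $Q_k$. The cost in [1] is then $2m\sin^2\rho$, where $m$ is the trace of the landmark moment matrix.

Suppose that a reset with gap $\delta$ fires at $e=-d$. It leaves $\tan\rho\le\sqrt{2m/\delta}$. Later resets lower $\rho$, and the flow satisfies $\frac{d}{dt}\tan\rho=-\frac12k_Rm\tan\rho$. With the disturbance acting between views, Theorem 1 therefore applies with
$$\varepsilon=2\sqrt{2m/\delta}\;e^{-k_RmT/2}.$$
For any such reset set, the global margin is exponentially small in the product of gain and viewing time.

The designs below require a known excitation level. The next result, based on the classical homotopy obstruction [2], shows that this is unavoidable for rules that are continuous and contracting at small residuals.

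**Proposition 1.** *Suppose that a decoupled rule admits $r_0\in(0,\pi/2)$ and $\theta\in[0,1)$ with the following property. On two-landmark frames with $\angle(d,e)\le r_0$, the correction $Q_k$ is continuous in $e$ and leaves a residual of at most $\theta r_0$. Let the views alternate between two baselines at angle $(1-\theta)r_0/2$. Then, for every $K$, there is a disturbance-free run in which $E_K$ is a half-turn.*

*Proof.* See Appendix B.

## IV. Hybrid Observer Design Using Sampled Measurements

### A. Inexact Resets

Fix $0<\ell\le1/16$. Let $\mathbb U=-\mathbb U\subset\mathbb S^2$ be maximal among symmetric sets whose distinct elements are at angle at least $\ell$. Then $\mathbb U$ is finite, and every unit vector is within $\ell$ of it.

For a pair $(d,e)$ with $\rho\ge2\ell$, let $u_1\in\mathbb U$ be nearest to the bisector $u$, and let $u_2\in\mathbb U$ be nearest to $d$. Ties are broken arbitrarily. Put $h:=\ell S/16$. Put $\sigma:=1$ if $u_1^\top(d\times u)\ge0$, and $\sigma:=-1$ otherwise. We define two *resets*:
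$$\Gamma_\chi(d,e):=H(u)\,\mathcal R_a(2\chi\sigma h,d)\,H(u_2),\qquad\chi\in\{0,1\}. \tag{5}$$
We call $\Gamma_1$ a *kick*.

Replacing $u_2$ by $d$ would give an exact fit. With $u_2\in\mathbb U$, a half-turn error that remains after the reset must have its axis in $\mathbb U$. At a later frame, the offset between $u$ and $u_1$ then indicates on which side of the half-turns a nearby error lies, and the kick moves it farther to that side. The residual thus carries information between frames, much as a quantized state does in Witsenhausen's example [14].

To measure how well this information is preserved, define
$$D(E):=\min_{\xi\in\mathbb U}\|q\times\xi\|-c(E)\tan\ell .$$
This function is $1$-Lipschitz with respect to $\vartheta$.

**Lemma 2.** *Let $E^\top d=e$, $\rho\ge2\ell$ and $E^+=E\,\Gamma_\chi(d,e)$.*

1) *The new residual is at most $2\ell$. Moreover, $D(E^+)\le0$ and $\vartheta(E,E^+)\le4\rho$.*

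2) *If $\chi=0$, then $c(E^+)\ge c(E)$. For either $\chi$, if $c(E)\ge\frac12$, then $c(E^+)\ge c(E)+S^2/8$.*

3) *If $\chi=1$ and $D(E)<\ell S^2/144$, then $c(E^+)\ge c(E)+\ell S/48$.*

See Appendix C for the proof.

### B. Fixed-Gain Hybrid Observer Design

Choose
$$s=\frac{\alpha}{8N},\qquad 0<\ell\le\frac s2,\qquad \bar\nu=\frac{\ell s^2}{512N}, \tag{6}$$
a gain $k_R\in(0,1]$, and gains $k_p,k_v>0$ with $2k_p+\tau k_v<4$.

At frame $k$, let $(d,e)$ be a visible pair with the largest residual $2\rho_k$, and let $S_k=\sin\rho_k$. Set $\rho_k=0$ if there is no pair. With $\beta_k:=\min\{k_R\rho_k,\bar\nu\}$, define
$$Q_k=\begin{cases} I_3,&\rho_k=0,\\ \mathcal R_a\!\left(2\beta_k,\frac{d\times e}{\|d\times e\|}\right),&0<\rho_k<2\ell,\\ \Gamma_0(d,e),&\rho_k\ge2\ell,\ S_k<s,\\ \Gamma_1(d,e),&S_k\ge s.\end{cases} \tag{7}$$
The second line is a saturated gradient step. In the last line, $\rho_k\ge s\ge2\ell$, so the reset is defined. The observer is
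$$\begin{aligned}&\dot{\hat R}=\hat R(\omega+w)^\times,\quad\dot{\hat p}=\hat v,\quad\dot{\hat v}=\mathsf g+\hat Ra&&\text{between frames},\\ &\hat R^+=Q_k^\top\hat R,\quad \hat p^+=p_c+Q_k^\top(\hat p+k_p\Delta_p-p_c),\quad\hat v^+=Q_k^\top(\hat v+k_v\Delta_p)&&\text{at }t_k.\end{aligned} \tag{8}$$

**Theorem 2.** *Consider (1) with the observer (6)–(8) under Assumption 1. Set $\gamma=\min\{k_R,s^2/(1024N)\}$, $\lambda=\gamma s^2/16$ and $K_0=N(1+\lceil96/(\ell s)\rceil)$.*

1) *Rule (7) is decoupled, does not depend explicitly on $k$, and has misfit at most $4\ell$.*

2) *If $\nu\le\bar\nu$, then, for every initial error, $\vartheta(E_k,I_3)<\pi/2$ for all $k\ge K_0$. Moreover, for all $k\ge0$,*
$$|E_k|_I\le2(1-\lambda)^{(k-K_0)/N-1}|E_0|_I+\frac{2N}{\lambda}\nu . \tag{9}$$

3) *If $w=0$, the observer is UGES.*

*Proof.* See Appendix D.

**Remark 2.** The discontinuities in (7) are compatible with small landmark noise. For two-landmark views, suppose that $e$ is measured with angular error at most $\nu_y$. Some $E_k'$ within $\nu_y$ of $E_k$ is compatible with the noisy measurement. The sequence $E_k'$ satisfies (4) with level $\nu+2\nu_y$, so item 2) applies to it whenever $\nu+2\nu_y\le\bar\nu$.

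### C. The Best Margin for a Given Misfit

Fix $N$ and $\alpha$, and let landmarks lie anywhere in the closed unit ball. A rule *tolerates* $\nu$ if there is a $K$ such that $\vartheta(E_k,I_3)<\pi/2$ for all $k\ge K$, in every run that satisfies Assumption 1 and has disturbance level at most $\nu$. Let $\nu^*(\varepsilon)$ be the supremum of the levels tolerated by decoupled rules with misfit at most $\varepsilon$.

**Corollary 1.** *If $N\ge2$, $\alpha\le\frac12$ and $0<\varepsilon\le\alpha/(4N)$, then*
$$\frac{\alpha^2}{2^{17}N^3}\,\varepsilon\;\le\;\nu^*(\varepsilon)\;\le\;\varepsilon .$$

*Proof.* The lower bound is Theorem 2 with $\ell=\varepsilon/4$. If $\nu>\varepsilon$, apply Theorem 1 with $r$ so small that $\varepsilon+2r\le\nu$. ∎

## V. Hybrid Observer Design Using Continuous Measurements

Let $w=0$. Suppose that the view is right-continuous in time and changes finitely often on bounded intervals. For a view of $n$ landmarks, put $m_{ij}=\|p_i-p_j\|^2/n^2$ and
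$$M=\frac1n\sum_i(p_i-p_c)(p_i-p_c)^\top=\sum_{i<j}m_{ij}d_{ij}d_{ij}^\top,\qquad\psi=\frac12\sum_{i<j}m_{ij}\,e_{ij}\times d_{ij}.$$

**Assumption 2.** There are $T,\bar m>0$ and $\alpha\in(0,1]$ such that, for all $t\ge0$,
$$\operatorname{tr}M(t)\le\bar m,\qquad\frac1T\int_t^{t+T}\big(\operatorname{tr}(M)I_3-M\big)\,dt'\ge\alpha^2\bar mI_3 .$$

This allows $M(t)$ to have rank at most one at every instant.

Let $\mathbb Q\subset SO(3)$ be a finite set such that every rotation is within $\ell^3/500$ of it. While all visible residuals are at most $4\ell$, the observer may flow:
$$\begin{aligned}\dot{\hat R}&=\hat R\omega^\times+k_R\psi^\times\hat R,\\ \dot{\hat p}&=\hat v+k_R\psi^\times(\hat p-p_c)+k_p\Delta_p,\\ \dot{\hat v}&=\mathsf g+\hat Ra+k_R\psi^\times\hat v+k_v\Delta_p.\end{aligned} \tag{10}$$
When some visible pair $(d,e)$ has residual at least $4\ell$, it may jump:
$$\hat R^+=Q^\top\hat R,\qquad\hat p^+=p_c+Q^\top(\hat p-p_c),\qquad\hat v^+=Q^\top\hat v, \tag{11}$$
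where $Q\in\mathbb Q$ is nearest to $\Gamma_1(d,e)$.

The matrix $\psi^\times$ is the antisymmetric part of $(I_3-\tilde R^\top)M$. Thus (10) and (11) are the flow and jump equations of the first observer in [1], with equal weights. The differences lie in the set $\mathbb Q$, the jump test and the selection of $Q$.

**Theorem 3.** *Under Assumption 2, let $0<\ell\le\alpha/16$, $0<k_R\le\ell^2/(100\,\bar mT)$ and $k_p,k_v>0$. Then every maximal solution of (10)–(11) is complete and has at most $1+25/\ell^2$ jumps, and the observer is UGES.*

*Proof.* See Appendix E.

## VI. Conclusions

Three simultaneously visible landmarks are not needed for global exponential stability of a decoupled observer on $SE_2(3)$. With an unbiased IMU, persistent excitation of known level suffices, and no auxiliary state is required. With two landmarks per frame, however, the observer must leave part of the residual uncorrected, and its best disturbance margin is of the order of that part.

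The results are structural. The constants are conservative, no simulations are reported, and IMU biases are not estimated. The obstruction does not apply to observers that store past measurements or infer attitude from gravity through the translational errors. We leave open the optimal dependence of the margin on $N$ and $\alpha$, and whether Proposition 1 holds without its continuity and contraction hypotheses.

## Appendix

### A. Proof of Theorem 1

The trajectory is built backward in time. For $k\ge0$ and $d\in\mathbb D$, let $Q_k(d)$ be the correction made when the view is $\{0,d\}$, $\hat R=I_3$ and $e=-d$. Put $e^+=-Q_k(d)^\top d$, and let $\xi_k^+(d)$ be the bisector of $d$ and $e^+$. Then
$$H(\xi_k^+(d))\,d=e^+,\qquad\angle(\xi_k^+(d),d)\le\varepsilon/2 .$$
The rotation $E=H(\xi_k^+(d))Q_k(d)^\top$ satisfies $E^\top d=Q_k(d)e^+=-d$. By Lemma 1, $E=H(\xi_k(d))$ for some unit vector $\xi_k(d)\perp d$. Thus, when $\hat R=I_3$ and the view is $\{0,d\}$, the rule maps the error $H(\xi_k(d))$ to $H(\xi_k^+(d))$.

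Choose $f_k(d)\in\mathbb D$ within angle $r$ of $\xi_k(d)$. For any $K$, backward recursion from an arbitrary $d_K$ gives $d_0,\dots,d_K$ with $d_k=f_{k+1}(d_{k+1})$. If $\mathbb D$ is finite, König's lemma gives an infinite sequence with this property.

Set $E_k=H(\xi_k(d_k))$ and $E_k^+=H(\xi_k^+(d_k))$. The axes of $E_k^+$ and $E_{k+1}$ are within $\varepsilon/2$ and $r$ of $d_k$, respectively. Hence
$$\vartheta(E_k^+,E_{k+1})\le\varepsilon+2r .$$

We next realize this sequence by a motion. On $[t_k,t_{k+1}]$, let $\hat R(t)$ follow a shortest geodesic from $Q_k(d_k)^\top$ to $I_3$. Let $\tilde R(t)$ follow one from $E_k^+$ to $E_{k+1}$. Parametrize both smoothly, at rest near the endpoints. Then $R:=\tilde R\hat R$ is smooth, because it equals $E_k$ on both sides of $t_k$.

Define $\omega$ and $w$ by $\dot R=R\omega^\times$ and $\dot{\hat R}=\hat R(\omega+w)^\times$. The speed of $\tilde R$ is $\|w\|$, so $\nu\le\varepsilon+2r$. Take $p$ constant and $a=-R^\top\mathsf g$.

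Finally, the lines spanned by $d_k$ and $d_{k+1}$ make an angle of at least $\pi/2-r\ge\pi/3$. Every line therefore makes an angle of at least $\pi/6$ with one of them. This is Assumption 1 with $(N,\alpha)=(2,\frac12)$. When $r=0$, consecutive baselines are orthogonal, and the finite sequence of views can be continued with this property. ∎

### B. Proof of Proposition 1

Call the baselines $d_0$ and $d_1$. Take $w=0$, and in each run choose $\omega$ so that $\hat R=I_3$ before every frame. Consider the non-contractible loop of initial errors $E_0(\phi)=\mathcal R_a(\phi,d_0)$, $\phi\in[0,2\pi]$. Their residual at frame $0$ vanishes.

If the residual at frame $k$ is at most $r_0$, the triangle inequality bounds the residual at frame $k+1$ by $\theta r_0+2\angle(d_0,d_1)=r_0$. By induction, all residuals are at most $r_0$, and each $E_k(\cdot)$ is a continuous loop.

The loop $Q_k(\cdot)$ factors through the contractible cap $\{e:\angle(d,e)\le r_0\}$, so it is null-homotopic. Hence $E_{k+1}=E_kQ_k$ is homotopic to $E_k$. The loop $E_K$ is therefore non-contractible and cannot lie in the open ball $\{\vartheta(\cdot,I_3)<\pi\}$. ∎

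### C. Proof of Lemma 2

Write $E=\mathcal R_a(2\eta,d)H(u)$ with $|\eta|\le\pi/2$. By (5),
$$E^+=\mathcal R_a(2\eta^+,d)H(u_2),\qquad\eta^+=\eta+\chi\sigma h .$$
Let $\rho^+=\angle(u_2,d)\le\ell\le\rho/2$. Since $\ell\le1/16$ and $\rho\ge2\ell$,
$$S\ge1.99\,\ell,\qquad\cos\ell\ge0.99,\qquad\tan\ell\cos\rho\le S/2,\qquad h\le S^2/31 . \tag{12}$$

*Item 1).* The new residual is $2\rho^+$. Lemma 1, applied to $E^+$ with quaternion vector part $q^+$, gives $\|q^+\times u_2\|=c(E^+)\tan\rho^+$. Hence $D(E^+)\le0$. The angle of $\Gamma_\chi$ is at most $2h+2\angle(u,u_2)\le2h+3\rho\le4\rho$.

*Item 2).* By (2),
$$c(E^+)-c(E)=\cos\rho^+\big(|\sin\eta^+|-|\sin\eta|\big)+(\cos\rho^+-\cos\rho)|\sin\eta| . \tag{13}$$
Concavity of the sine gives $\cos\rho^+-\cos\rho\ge2\sin\frac{3\rho}4\sin\frac\rho4\ge\frac38S^2$. Consequently,
$$c(E^+)-c(E)\ge\tfrac38S^2|\sin\eta|-\chi h . \tag{14}$$
This is non-negative if $\chi=0$. If $c(E)\ge\frac12$, then $|\sin\eta|\ge\frac12$, and (14) is at least $(\frac3{16}-\frac1{31})S^2\ge S^2/8$.

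*Item 3).* The hypothesis reads $D(E)<hS/9$, and the claim is that $c$ increases by at least $h/3$. If $S|\sin\eta|\ge\ell/4$, then (14) gives an increase of at least $h/2$. We may therefore assume
$$S|\sin\eta|<\ell/4 . \tag{15}$$
By (12), this implies $|\eta|+h<0.14$. Note that $\cos0.14>0.99$.

If $\sigma\eta\ge-h/4$, then $|\eta^+|-|\eta|\ge h/2$. By (13), $c$ increases by at least $0.99^2h/2>h/3$.

It remains to exclude $\sigma\eta<-h/4$. In that case, let $b=\sigma(d\times u)/S$. This is a unit vector orthogonal to $u$, and $u_1^\top b\ge0$ by the definition of $\sigma$. From (2) and (12),
$$q=\cos\eta\;u-S|\sin\eta|\,b,\qquad c(E)\tan\ell\le\tfrac12S|\sin\eta| .$$

First consider $\xi=\pm u_1$. Since $u^\top u_1\ge\cos\ell$,
$$\|q\times u_1\|\ge(u\times b)^\top(q\times u_1)=\cos\eta\;b^\top u_1+S|\sin\eta|\,u^\top u_1\ge0.99\,S|\sin\eta| .$$
Hence $\|q\times\xi\|-c(E)\tan\ell\ge0.49\,S\sin(h/4)\ge hS/9$.

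For any other $\xi\in\mathbb U$, separation and the choice of $u_1$ give $\ell\le\angle(u_1,\pm\xi)\le2\angle(u,\pm\xi)$. Thus $\|u\times\xi\|\ge\sin(\ell/2)$. By (15),
$$\|q\times\xi\|-c(E)\tan\ell\ge0.99\sin\frac\ell2-\frac\ell4-\frac\ell8\ge\frac\ell{10}\ge\frac{hS}9 .$$
Therefore $D(E)\ge hS/9$, contrary to the hypothesis. ∎

### D. Proof of Theorem 2

Write $z_k=|E_k|_I$ and $z_k^+=|E_k^+|_I$. The *block* starting at $k$ consists of frames $k,\dots,k+N-1$.

*Single updates.* A gradient step equals $H(u)H(u')$, where $u'$ is obtained by turning $u$ toward $d$ through $\beta_k\le\rho_k$. It lowers the residual, which together with Lemma 2 proves item 1). By Lemma 1, it increases $c$ by
$$|\sin\eta|\big(\cos(\rho_k-\beta_k)-\cos\rho_k\big)\ge2c(E_k)\sin\frac{\rho_k}2\sin\frac{\beta_k}2\ge\frac\gamma2c(E_k)S_k^2 .$$
Here we used $\beta_k\ge\gamma\rho_k$, which follows from $\rho_k<2\ell$ and (6).

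If $c(E_k)\ge\frac12$, this estimate and Lemma 2 give
$$z_k^2-(z_k^+)^2\ge\begin{cases}S_k^2/8&\text{at a reset},\\ \gamma S_k^2/4&\text{at every frame}.\end{cases} \tag{16}$$
Also, $z_{k+1}\le z_k^++\nu/2$, and every update has angle at most $4\rho_k\le2\pi S_k$.

*Excitation.* Let $q_k$ be the quaternion vector part of $E_k$. By Assumption 1, some frame $j$ in the block starting at $k$ has a baseline $d$ with $\|q_k\times d\|\ge\alpha z_k$. By (3) and the Lipschitz bound,
$$S_j\ge\|q_j\times d\|\ge\alpha z_k-\sum_{i=k}^{j-1}\Big(\pi S_i+\frac\nu2\Big).$$
It follows that
$$\max_{k\le j<k+N}S_j\ge\frac{\alpha z_k-N\nu/2}{\pi N}\ge\frac52sz_k-\nu . \tag{17}$$
Since $\nu\le s/4$, every block that starts with $z_k\ge\frac12$ contains a kick.

*Large errors.* Suppose that $z_k\ge\frac12$ for all $k\le K_0$. A kick at a frame $j$ with $N\le j<K_0$ then has a reset among the preceding $N$ frames. After the latest such reset, $D\le0$. Since then, there have been at most $N$ disturbances of size at most $\bar\nu$, and at most $N$ gradient steps of size at most $2\bar\nu$. Hence
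$$D(E_j)\le3N\bar\nu<\ell s^2/144 .$$
By Lemma 2, the kick increases $c$ by at least $\ell s/48$.

Updates other than kicks never decrease $c$. The disturbances decrease it by at most $N\bar\nu/2\le\ell s/96$ per block. Each of the blocks starting at $N,2N,\dots,K_0-N$ thus increases $c$ by at least $\ell s/96$. This gives $c(E_{K_0})\ge1$, a contradiction. There is therefore a first index $k_0\le K_0$ with $z_{k_0}<\frac12$.

*Small errors.* Let $z_k\le0.6$. By (16) and induction,
$$z_j\le z_k+N\nu/2<1/\sqrt2\qquad(k\le j\le k+N).$$
If $z_k\ge\frac12$, a kick in the block lowers $z$ by at least $s^2/16\ge N\nu/2$, so $z_{k+N}\le z_k$. If $z_k<\frac12$, then $z_{k+N}\le0.6$ directly. Hence $z_{k_0+iN}\le0.6$ for all $i\ge0$, and $\vartheta(E_k,I_3)<\pi/2$ for all $k\ge k_0$.

Consider a block starting at $k=k_0+iN$. If $z_k>0$ and $\nu\le sz_k$, then (17) gives a frame $j$ in the block with $S_j\ge sz_k$, and $z_j\le2z_k$. By (16), $z_j-z_j^+\ge\gamma s^2z_k/16=\lambda z_k$. Otherwise $\lambda z_k\le\nu/2$. In both cases,
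$$z_{k+N}\le(1-\lambda)z_k+N\nu .$$
If $k_0>0$, then $z_0\ge\frac12$. So in every case $z_k\le2z_0$ for $k\le k_0$. Iterating the last display and adding $N\nu/2$ within a block proves (9).

*Position and velocity.* Let $w=0$, so that $E_k^+=E_{k+1}$. Between frames, $\dot{\tilde p}=\tilde v$ and $\dot{\tilde v}=(I_3-\tilde R)\mathsf g$. At a frame,
$$\tilde p^+=\tilde p-k_p\tilde p_e+(E_k-E_k^+)p_c,\qquad\tilde v^+=\tilde v-k_v\tilde p_e .$$
Recall that $p_c$ is bounded and that $\|I_3-E\|_2=2|E|_I$. The errors $x_k=(\tilde p,\tilde v)$ just before frame $k$ therefore satisfy
$$x_{k+1}=(A\otimes I_3)x_k+O(z_k+z_{k+1}),\qquad A=\begin{bmatrix}1-k_p-\tau k_v&\tau\\-k_v&1\end{bmatrix},$$
with a uniform constant in the $O(\cdot)$ term.

The matrix $A$ is Schur stable, because
$$|\det A|=|1-k_p|<1,\quad \det(I_2-A)=\tau k_v>0,\quad \det(I_2+A)=4-2k_p-\tau k_v>0 .$$
Together with (9), this gives a uniform exponential bound at the frames. The flow equations extend it to all times. ∎

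### E. Proof of Theorem 3

Write $z=|\tilde R|_I$, $c=c(\tilde R)$ and
$$G=q^\top\big(\operatorname{tr}(M)I_3-M\big)q=\sum_{i<j}m_{ij}\|q\times d_{ij}\|^2 .$$
During flows, $\dot{\tilde R}=-k_R\tilde R\psi^\times$, so $\dot q_0=\frac12k_Rq^\top\psi$. By (3) and the flow condition, almost everywhere,
$$\frac d{dt}z^2=-k_Rc^2G,\qquad\|\psi\|\le\bar m\min\{z,2\ell\},\qquad G\le4\bar m\ell^2 . \tag{18}$$
In particular, flows never decrease $c$.

*Windows without jumps.* Suppose that the solution flows throughout $[t,t+T]$. By (18), $q$ moves by at most $\frac12k_R\bar mTz(t)\le\alpha z(t)/2$. The seminorm $x\mapsto(x^\top(\operatorname{tr}(M)I_3-M)x/\bar m)^{1/2}$ is bounded by $\|x\|$. Assumption 2 and Minkowski's inequality therefore give
$$2\ell\ge\Big(\frac1{\bar mT}\int_t^{t+T}G\,dt'\Big)^{1/2}\ge\frac\alpha2z(t).$$
Thus $z(t)\le\frac14$, so $c^2\ge\frac{15}{16}$ on the window. By (18),
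$$z^2(t+T)\le\big(1-k_R\bar mT\alpha^2/5\big)\,z^2(t). \tag{19}$$

*Jumps.* Consider any jump except the first. If more than $T$ has elapsed since the previous jump, then $c\ge\frac12$ by the preceding paragraph, and item 2) of Lemma 2 applies. Otherwise, item 1), the rounding error and (18) give
$$D(\tilde R)\le\frac{\ell^3}{500}+2\ell k_R\bar mT\le0.022\,\ell^3<\frac{\ell S^2}{144},$$
where the last step uses (12). Then item 3) applies.

In both cases, after rounding to $\mathbb Q$, the jump increases $c$ by at least
$$\min\Big\{\frac{S^2}8,\frac{\ell S}{48}\Big\}-\frac{\ell^3}{1000}\ge\frac{\ell^2}{25}.$$
There are consequently at most $J=1+25/\ell^2$ jumps. From every state, either a jump or a flow of positive duration is possible, and (10) has no finite escape time. Hence maximal solutions are complete.

Only the first jump can increase $z$. It can do so only if $c<\frac12$, and hence by a factor smaller than $2$. All but at most $J$ of the windows $[iT,(i+1)T]$ have no jump in their interior. By (19), $z(t,j)\le Ce^{-\lambda_0t}z(0,0)$ with uniform constants.

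*Position and velocity.* During flows,
$$\dot{\tilde p}=\tilde v-k_p\tilde p_e+k_R\tilde R\psi^\times p_c,\qquad\dot{\tilde v}=-k_v\tilde p_e+(I_3-\tilde R)\mathsf g .$$
At jumps, $\tilde p^+=\tilde p+(\tilde R-\tilde R^+)p_c$ and $\tilde v^+=\tilde v$.

Since $\tilde p_e=\tilde p+O(z)$, the pair $(\tilde p,\tilde v)$ obeys a linear system with the Hurwitz matrix $\left[\begin{smallmatrix}-k_p&1\\-k_v&0\end{smallmatrix}\right]\otimes I_3$. It is driven by an $O(z)$ input and at most $J$ impulses of size $O(z)$. Variation of constants gives the UGES bound. ∎
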